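# Minimax Incremental Sampling in Trigonometric Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental active learning selects sample points without knowing when sampling will stop. For a trigonometric polynomial model of dimension $\mu$, Sugiyama and Ogawa gave a sequence in which each point is optimal given its predecessors. In this paper, we optimize the sequence as a whole. We construct an explicit sequence whose generalization error at every sample size $m\ge2\mu-2$ is
$$\sigma^2\sum_{|k|\le(\mu-1)/2}\frac1{m+k},$$
and we prove that no sequence has a smaller error at each of $\mu$ consecutive sample sizes. Its relative excess over the best design for known $m$ is asymptotically $(\mu^2-1)/(12m^2)$. This constant is optimal, and it is one third of the worst-case constant of the greedy sequence. The threshold $2\mu-2$ cannot be lowered when $\mu$ is prime. We also determine the exact minimax error ratio over $m\ge m_0$ for every $m_0\ge(\pi+1)\mu$. Over the entire range $m\ge\mu$, we show that this ratio lies between $1.047$ and $1.06$ for large $\mu$, whereas that of the greedy sequence tends to $1.125$.

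## Keywords

Active learning, optimal design, unknown sample size, majorization, equal-weight quadrature, trigonometric polynomial space.

## 1 Introduction

A learner that chooses its own inputs can reduce its generalization error by placing them well. This task is studied as *active learning* in machine learning and as *optimal design* in statistics (Fedorov, 1972). If the number of examples is fixed beforehand, all inputs can be optimized together. Often, however, examples are gathered one at a time until time or money runs out. A single sequence must then serve every possible stopping point.

Two notions of optimality have been studied for trigonometric polynomial models. *Global* optimality concerns one prescribed sample size. Sugiyama and Ogawa (2000b, 2001) characterized it, and Riccomagno, Schwabe, and Wynn (1997) studied lattice designs that attain it. *Greedy* optimality concerns the next point only. Theorem 3 of Sugiyama and Ogawa (2000a) shows that filling regular grids one after another is greedy optimal. That sequence is globally optimal whenever a grid has just been completed, but not in between. Neither notion tells us how much of the loss in between is unavoidable.

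For general linear models, approximation guarantees are known for volume sampling (Nikolov, Singh, & Tantipongpipat, 2019) and for greedy methods (Madan, Singh, Tantipongpipat, & Xie, 2019; Mussmann, 2026). They do not identify the best sequence. Owen (2016) proved a related constraint on extensible quadrature rules, at the level of convergence rates. The work closest to ours in technique is in frame theory. Cahill, Fickus, Mixon, Poteet, and Strawn (2013) described partial frame operators by their interlacing eigenvalues. Massey, Ruiz, and Stojanoff (2014) and Fickus, Marks, and Poteet (2016) found the best completion of a given frame in the sense of majorization. These completions are optimized for one final size, and the added vectors may point in any direction. We borrow the language of interlacing and majorization, but we treat many sizes at once, and our vectors must be point evaluations.

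In this paper, we give a lower bound for all sampling sequences and construct sequences that attain it. Section 2 formulates the problem. Section 3 reduces arbitrary sequences to simple eigenvalue patterns called staircases. Section 4 gives the explicit optimal sequence, and Section 5 treats the minimax error ratio. Section 6 compares the results with greedy sampling. The proofs are collected in the Appendix.

## 2 Formulation of the incremental sampling problem

Let $H$ be the trigonometric polynomial space of order $(N_1,\dots,N_L)$. It has the orthonormal basis $\exp(i\,n\cdot x)$, $|n_l|\le N_l$, on $(\mathbf R/2\pi\mathbf Z)^L$. Its dimension is
$$\mu=\prod_{l=1}^L(2N_l+1)=:2N+1,$$
and we assume $\mu\ge3$. The reproducing kernel satisfies $K(x,x)=\mu$.

We observe $y_j=f(x_j)+n_j$, where $f\in H$ and the noise is centered and uncorrelated with variance $\sigma^2$. The points $x_1,x_2,\dots$ do not depend on the noise and may be repeated. Put
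$$\psi_j=K(\cdot,x_j),\qquad S_m=\sum_{j=1}^m\langle\,\cdot\,,\psi_j\rangle\psi_j .$$
Then $\operatorname{tr}S_m=m\mu$. If $S_m$ is invertible, the least squares result $f_m$ is unbiased, and its generalization error is
$$J_G(m)=E\|f_m-f\|^2=\sigma^2\operatorname{tr}S_m^{-1}.$$
Otherwise the bias is unbounded over $f\in H$, and we set $J_G(m)=\infty$.

**Proposition 1** *(Sugiyama & Ogawa, 2000b, 2001) We have $J_G(m)\ge\sigma^2\mu/m$, with equality if and only if $S_m=mI$.*

All our constructions lie on the closed curve
$$\chi(t)=t\Big(1,\;2N_1+1,\;\dots,\;\prod_{l<L}(2N_l+1)\Big).$$
By uniqueness of mixed-radix expansions, the basis functions of $H$ restrict on this curve to $e^{ikt}$, $|k|\le N$, each occurring once. If $x_j=\chi(t_j)$, the $(k,l)$ entry of $S_m$ is therefore $\sum_{j\le m}e^{i(l-k)t_j}$. In particular, the lattice $t_j=2\pi j/m$ attains the bound of Proposition 1 for every $m\ge\mu$. Hence the *error ratio*
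$$\rho_m=\frac m\mu\operatorname{tr}S_m^{-1}\qquad(m\ge\mu)$$
compares a sequence with the best design for known $m$.

Let $\omega=e^{2\pi i/\mu}$. For $q$ modulo $\mu$, put $\xi_q=\chi(2\pi q/\mu)$ and $e_q=K(\cdot,\xi_q)/\sqrt\mu$. The $e_q$ form an orthonormal basis. Let $E_q$ be the orthogonal projection onto $e_q$, so that sampling at $\xi_q$ adds $\mu E_q$ to $S_m$. For real $w_q$ with sum zero, comparison of matrix entries gives
$$S_m=\sum_q(m+\mu w_q)E_q\iff\sum_{j=1}^me^{int_j}=\sum_qw_q\omega^{qn}\quad(1\le n\le\mu-1).\tag{1}$$

The result that we improve is the following.

**Proposition 2** *(Sugiyama & Ogawa, 2000a, Theorem 3) Sample successive translates of the regular $(2N_1+1)\times\dots\times(2N_L+1)$ grid, completing each before starting the next. Then every point minimizes the variance given the earlier points, where each of the first $\mu$ points is required to increase the rank of $S_m$.*

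We call this the *greedy sequence*. For $m=p\mu+r$ with $p\ge1$ and $0\le r<\mu$, its operator $S_m$ has $r$ eigenvalues $(p+1)\mu$ and $\mu-r$ eigenvalues $p\mu$. Thus its error ratio is
$$\rho_m=1+\frac{r(\mu-r)}{\mu^2p(p+1)}.\tag{2}$$

## 3 Basic limits on incremental sampling

In this section, we bound the performance of an arbitrary sequence on a *window* $W=\{m_0,\dots,m_0+\mu-1\}$ of sample sizes, where $m_0\ge\mu$.

For $v,\lambda\in\mathbf R^\mu$ with equal sums, write $v\prec\lambda$ if, for every $k$, the sum of the $k$ smallest entries of $v$ is at least that of $\lambda$. Then $\sum F(v_i)\le\sum F(\lambda_i)$ for every convex $F$. For strictly convex $F$, equality forces $v$ and $\lambda$ to agree up to order (Marshall, Olkin, & Arnold, 2011). Let $\lambda[m]$ be the list of eigenvalues of $S_m$ in nondecreasing order.

**Definition 1 (Staircase)** *A staircase is a nondecreasing real sequence $a=(a_d)_{d\in\mathbf Z}$ with $a_{d+\mu}=a_d+\mu$ and $a_1+\dots+a_\mu=0$. We write $a[m]=(a_{m+1},\dots,a_{m+\mu})$. The balanced staircase is $b_d=d-N-1$, for which $b[m]=(m-N,\dots,m+N)$.*

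One passes from $a[m]$ to $a[m+1]$ by adding $\mu$ to the smallest entry. The entries of $a[m]$ have mean $m$ and range at most $\mu$, so they lie within $\mu-1$ of $m$. For $m\ge\mu$, define
$$\rho_m(a)=\frac m\mu\sum_{d=m+1}^{m+\mu}\frac1{a_d}=1+\frac1\mu\sum_{d=m+1}^{m+\mu}\frac{(a_d-m)^2}{m\,a_d}.\tag{3}$$

**Theorem 1** *For every sampling sequence and every window $W$, the following hold.*

*(a) There is a staircase $a$ such that $a[m]\prec\lambda[m]$ for all $m\in W$.*

*(b) For every staircase $a'$, there is an $m\in W$ such that $a'[m]\prec\lambda[m]$.*

Part (a) says that a single staircase is at least as good as the given sequence throughout the window, for all convex spectral criteria at once. These include the A-, D-, and E-criteria of optimal design. The proof uses only $K(x,x)=\mu$. It therefore applies also to arbitrary finite frequency sets and to spherical harmonics.

**Corollary 1** *For every sampling sequence and every window $W$, the following hold.*

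*(a) Either $\rho_m>\rho_m(b)$ for some $m\in W$, or $\lambda[m]=b[m]$ for all $m\in W$.*

*(b) The average loss satisfies*
$$\frac1\mu\sum_{m\in W}m(m+\mu)(\rho_m-1)\ge\frac{\mu^2-1}{12}.$$

*(c) If $\rho_m=1$, then $\rho_{m+N}\ge1+\dfrac{\mu^2-1}{4m(m+\mu)}$.*

By (c), a sequence that is globally optimal at infinitely many sample sizes has $\limsup m^2(\rho_m-1)\ge(\mu^2-1)/4$. This covers the greedy sequence and every concatenation of globally optimal batches. To lower this constant, we must give up exact optimality at all large sample sizes.

## 4 Optimal sampling for unknown sample size

In this section, we realize the balanced staircase by sample points. The difficulty lies in the initial block, which must give unequal eigenvalues to the directions $e_q$ although all examples have equal weight.

**Definition 2 (Balanced sequence)** *For $1\le n\le2N$, put*
$$s_n=-i(-1)^{N+n}\frac{\sin(\pi n/\mu)}{2\mu\cos^2(\pi n/\mu)}.\tag{4}$$
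*Define $g$, $h_n$, and $Q$ by*
$$g(z)=\sum_{n=1}^{2N}\frac{s_n}nz^n,\qquad e^{-g(z)}=\sum_{n\ge0}h_nz^n,\qquad Q(z)=\sum_{n<2N}h_nz^n+\tfrac12h_{2N}z^{2N}.$$
*Choose $\eta$ with $|\eta|=1$ and $\eta\overline{h_{2N}}=h_{2N}$, and factor*
$$P(z):=Q(z)+\eta z^{4N}\,\overline{Q(1/\bar z)}=\prod_{j=1}^{2\mu-2}(1-e^{it_j}z).\tag{5}$$
*First sample at $\chi(t_1),\dots,\chi(t_{2\mu-2})$. Then sample at $\xi_{(-1)^kk}$ for $k=-N,\dots,N$ in this order, and repeat this cycle indefinitely.*

Our main result is as follows.

**Theorem 2** *The numbers $t_j$ in Eq.(5) are real and distinct modulo $2\pi$. The balanced sequence has zero bias for all $m\ge\mu$. For every $m\ge2\mu-2$, it satisfies $\lambda[m]=b[m]$, so that*
$$J_G(m)=\sigma^2\sum_{k=-N}^N\frac1{m+k},\qquad\rho_m\le1+\frac{\mu^2-1}{12(m^2-N^2)}.\tag{6}$$
*For these $m$, the point $x_{m+1}$ also minimizes $J_G(m+1)$ given $x_1,\dots,x_m$.*

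After its initial block, the balanced sequence thus retains the greedy optimality of Proposition 2. It also attains the bound of Corollary 1(a) on every window with $m_0\ge2\mu-2$. Together with Corollary 1(b), Eq.(6) gives
$$\min_{(x_j)}\ \limsup_{m\to\infty}\ m^2(\rho_m-1)=\frac{\mu^2-1}{12},\tag{7}$$
where the minimum is over all sampling sequences.

The length of the initial block is also best possible in general.

**Theorem 3** *If $\mu$ is prime and $\mu\le m_0<2\mu-2$, then no sampling sequence satisfies $\rho_m\le\rho_m(b)$ for all $m\ge m_0$.*

## 5 Minimax error ratio

Suppose we know only that at least $m_0$ examples will be gathered. The best error ratio that can be guaranteed is
$$R(m_0)=\inf_{(x_j)}\ \sup_{m\ge m_0}\rho_m .$$
The next theorem is a converse of Theorem 1(a).

**Theorem 4** *Let $m_0\ge(\pi+1)\mu$. For every staircase $a$, there is a sampling sequence with $\lambda[m]=a[m]$ for all $m\ge m_0$. Consequently, the infimum defining $R(m_0)$ is attained, and*
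$$R(m_0)=\min_{a}\ \max_{m_0\le m<m_0+\mu}\rho_m(a).\tag{8}$$

Staircases are parametrized by the simplex $a_1\le\dots\le a_\mu\le a_1+\mu$, $\sum_{d=1}^\mu a_d=0$. Eq.(8) thus reduces a nonconvex problem over infinite point sequences to a convex program in $\mu$ variables.

Finally, we allow sampling to stop as soon as unbiased learning is possible.

**Theorem 5** *For every trigonometric polynomial space of sufficiently large dimension $\mu$,*
$$1.047\le R(\mu)\le1.06.$$

The upper bound comes from a second explicit sequence, given in Appendix E.

## 6 Comparison with greedy sampling

The following values are obtained from Eq.(2) and the results above.

| Criterion | Greedy sequence | This paper | Lower bound |
|---|---|---|---|
| $\limsup m^2(\rho_m-1)$ | $(\mu^2-1)/4$ | $(\mu^2-1)/12$ | $(\mu^2-1)/12$ |
| Long-run average of $m^2(\rho_m-1)$ | $(\mu^2-1)/6$ | $(\mu^2-1)/12$ | $(\mu^2-1)/12$ |
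| $\sup_{m\ge\mu}\rho_m$ as $\mu\to\infty$ | $1.125$ | at most $1.06$ | $1.047$ |

As an illustration, take the space of order 3, for which $\mu=7$. The excess $\rho_m-1$, in percent, on the first window covered by Theorem 2 is as follows.

| $m$ | 12 | 13 | 14 | 15 | 16 | 17 | 18 |
|---|---|---|---|---|---|---|---|
| Greedy | 10.20 | 6.12 | 0 | 2.04 | 3.40 | 4.08 | 4.08 |
| Balanced | 2.92 | 2.47 | 2.12 | 1.84 | 1.61 | 1.42 | 1.26 |

The greedy sequence is better at multiples of $\mu$, where it is globally optimal. The balanced sequence gains in the worst case and on average.

## 7 Conclusion

We determined the asymptotic cost of not knowing the sample size in trigonometric polynomial models, and gave an explicit sequence that meets a nonasymptotic lower bound from $2\mu-2$ examples on. We also found the exact minimax ratio for $m_0\ge(\pi+1)\mu$. For $m_0=\mu$, a gap remains between $1.047$ and $1.06$. Closing it, and finding sharp bounds for models with no orthogonal basis of sampling functions, are open problems.

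# Appendix

## A Proofs of Theorem 1 and Corollary 1

Index the eigenvalues of $S_m$ as $\lambda_{m+1}(m)\le\dots\le\lambda_{m+\mu}(m)$. With this indexing, interlacing under rank-one additions gives
$$\lambda_d(m')\le\lambda_d(m)\qquad(m\le m')\tag{9}$$
whenever both sides are defined. For $m\le k\le m+\mu$, put $\Lambda(m,k)=\sum_{d=m+1}^k\lambda_d(m)$. Note that $\Lambda(m,m+\mu)=m\mu$.

**Theorem 1(a).** Call $A:\mathbf Z\to\mathbf R$ *admissible* if $A(k+\mu)=A(k)+k\mu$ for all $k$, and
$$A(k)-A(m)\ge\Lambda(m,k)\qquad(m\in W,\ m\le k\le m+\mu).\tag{10}$$

We first exhibit an admissible function. Let $m_1=m_0+\mu$, put $A(m)=-\Lambda(m,m_1)$ for $m\in W$, and extend $A$ by the recurrence. If $k<m_1$, Eq.(9) gives
$$A(k)-A(m)=\Lambda(m,k)+\sum_{d=k+1}^{m_1}\big(\lambda_d(m)-\lambda_d(k)\big)\ge\Lambda(m,k).$$
If $k\ge m_1$, then $m'=k-\mu$ lies in $W$ and $m'\le m$. Since $A(k)=m'\mu-\Lambda(m',m_1)$, Eq.(9) gives
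$$A(k)-A(m)=\Lambda(m,m_1)+\sum_{d=m_1+1}^k\lambda_d(m')\ge\Lambda(m,k).$$

For admissible $A$, put $a_d=A(d)-A(d-1)$. Then $a_{d+\mu}=a_d+\mu$ and $a_1+\dots+a_\mu=0$. The resulting vectors $(a_1,\dots,a_\mu)$ form a nonempty closed polyhedron. Choose $A$ to minimize $\sum_{d=1}^\mu a_d^2$. We claim that $a$ is nondecreasing.

Suppose that $a_i>a_{i+1}$ for some $1\le i\le\mu$. Lower $A$ by a small $\epsilon>0$ on $i+\mu\mathbf Z$. This preserves the recurrence and decreases the sum of squares. (For $i=\mu$, use $a_\mu>a_1+\mu>a_1$.) By minimality, the change must violate a constraint (10) that was tight. Such a constraint has $k\equiv i$ and $m\not\equiv i\pmod\mu$, so $m<k<m+\mu$. Comparing it with the constraints for $(m,k-1)$ and $(m,k+1)$, we get
$$a_k\le\lambda_k(m)\le\lambda_{k+1}(m)\le a_{k+1}.$$
This contradicts $a_k-a_{k+1}=a_i-a_{i+1}>0$. Hence $a$ is a staircase, and Eq.(10) says that $a[m]\prec\lambda[m]$ on $W$.

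**Theorem 1(b).** We use the argument of the classical cycle lemma. Take $a$ from (a), and define $\Delta$ by
$$\Delta(0)=0,\qquad\Delta(d)-\Delta(d-1)=a_d-a'_d.\tag{11}$$
This function is $\mu$-periodic, so it attains its maximum at some $m\in W$. For any such $m$ and all $k>m$, we have $\sum_{d=m+1}^k(a_d-a'_d)\le0$. Thus $a'[m]\prec a[m]\prec\lambda[m]$.

**Corollary 1(a).** Suppose that $\rho_m\le\rho_m(b)$ throughout $W$. At some $m\in W$ we have $b[m]\prec a[m]\prec\lambda[m]$. Strict convexity of $1/x$ gives $a[m]=b[m]$, and hence $a=b$. Therefore $b[m]\prec\lambda[m]$ throughout $W$, and strict convexity gives $\lambda[m]=b[m]$ there.

**Corollary 1(b).** The sequence $\delta_d=a_d-b_d$ is $\mu$-periodic with mean zero. Eq.(3) and $\rho_m\ge\rho_m(a)$ give
$$m(m+\mu)(\rho_m-1)\ge\frac1\mu\sum_{k=-N}^N(k+\delta_{m+N+1+k})^2.$$
The cross terms vanish on averaging over $m\in W$. What remains is at least $\mu^{-1}\sum_kk^2=(\mu^2-1)/12$.

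**Corollary 1(c).** If $S_m=mI$, then the smallest $N+1$ eigenvalues of $S_{m+N}$ equal $m$, and the other $N$ have mean $m+\mu$. By convexity,
$$\rho_{m+N}\ge\frac{m+N}\mu\Big(\frac{N+1}m+\frac N{m+\mu}\Big)=1+\frac{N(N+1)}{m(m+\mu)}.\qquad\blacksquare$$

## B Proof of Theorem 2

Obtaining a node polynomial by exponentiating a series of moments is Chebyshev's approach to equal-weight quadrature (see Gautschi, 1976). Adding a zero-free polynomial to its reflection to place zeros on the circle is also classical (see Lalín & Smyth, 2013). The main task here is to show that our $Q$ has no zeros in the closed unit disc.

**Step 1: the moments.** Put $w_q=(-1)^qq/\mu$ for $|q|\le N$. These numbers sum to zero. Differentiate
$$\sum_{q=-N}^Ne^{iqt}=\frac{\sin(\mu t/2)}{\sin(t/2)}$$
at $t=\pi+2\pi n/\mu$, where $\cos(\mu t/2)=0$ and $\sin(\mu t/2)=(-1)^{N+n}$. This gives
$$\sum_qw_q\omega^{qn}=s_n\qquad(1\le n\le2N).\tag{12}$$

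**Step 2: coefficient bounds.** For a power series, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Split $g=u+v+y$, where $u$ is the term of degree $N$, $v$ consists of the lower terms, and $y$ of the higher terms. Put $\alpha=\|u\|_1$, $\beta=\|v\|_1$, and $\gamma=\|y\|_1$. We claim that
$$\alpha+\beta+\gamma<1,\qquad\gamma<0.5,\qquad\beta<0.15,\qquad\alpha>0.4.\tag{13}$$

Let $\theta_n=\pi n/\mu$ and $c_n=|s_n|/n$. The identity $\sum_{n=0}^{\mu-1}\csc^2(x+\theta_n)=\mu^2\csc^2\mu x$ at $x=\pi/2$ gives
$$\sum_{n=1}^N\sec^2\theta_n=\frac{\mu^2-1}2 .$$
Since $\sin\pi x\le4x(1-x)$ on $[0,1]$,
$$c_n+c_{\mu-n}=\frac{\sin\theta_n\sec^2\theta_n}{2n(\mu-n)}\le\frac{2\sec^2\theta_n}{\mu^2}.$$
Summing over $n\le N$ proves the first claim. The second follows because $c_{\mu-n}\le c_n$ for $n\le N$. Next, $\sin\theta_n\le\theta_n$ and $\cos\theta_N=\sin(\pi/2\mu)\le\pi/2\mu$ give
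$$\beta\le\frac\pi{2\mu^2}\Big(\frac{\mu^2-1}2-\sec^2\theta_N\Big)\le\frac\pi4-\frac2\pi<0.15 .$$
Finally, $\cos(\pi/2\mu)\ge1-1/\mu$ gives
$$\alpha=\frac{\cos(\pi/2\mu)}{\mu(\mu-1)\sin^2(\pi/2\mu)}\ge\frac4{\pi^2}>0.4 .$$

**Step 3: $Q$ has no zeros in $|z|\le1$.** Write $e^{-v}=1-v+V$, where $\|V\|_1\le e^\beta-1-\beta<0.012$. The products $uy$, $y^2$, $u^3$, and $u^2v$ vanish modulo $z^{2N+1}$. Hence, modulo $z^{2N+1}$,
$$e^{-g}\equiv e^{-v}(1-u-y)+\tfrac12u^2=1-u+\tfrac12u^2-v(1-u)+\big[-y+vy+V(1-u-y)\big].$$
To obtain $Q$, we delete the terms of degree above $2N$ and halve the term of degree $2N$. This leaves $1-u$ and $v(1-u)$ unchanged, turns $u^2/2$ into $u^2/4$, and does not increase the norm of the bracket. Therefore
$$Q=(1-u/2)^2-v(1-u)+Z,\qquad\|Z\|_1\le\gamma+\beta\gamma+0.024 .$$

Let $|z|=1$, so that $|u|=\alpha$, and put $\ell=|1-u|$. Then $\ell\ge1-\alpha>\beta$ and
$$|1-u/2|^2=\tfrac12-\tfrac14\alpha^2+\tfrac12\ell^2 .$$
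The function $\ell^2/2-\beta\ell$ increases for $\ell\ge\beta$. Using Eq.(13), we obtain
$$\begin{aligned}|1-u/2|^2-|v(1-u)|-|Z|&\ge(1-\alpha/2)^2-\beta(1-\alpha)-\gamma-\beta\gamma-0.024\\&=(1-\alpha-\beta-\gamma)+\tfrac14\alpha^2+\beta(\alpha-\gamma)-0.024\\&>0.04-0.015-0.024>0 .\end{aligned}$$
Since $(1-u/2)^2$ has no zeros in the closed disc, neither has $Q$, by Rouché's theorem.

**Step 4: the initial block.** By Step 3 and $Q(0)=1$, the function $z^{4N}\overline{Q(1/\bar z)}/Q(z)$ is a Blaschke product of degree $4N$. It takes the value $-\bar\eta$ at exactly $4N=2\mu-2$ distinct points of the unit circle. These are the zeros of $P$, so the $t_j$ are real and distinct. The Vandermonde determinant then shows that $S_m$ is invertible for $m\ge\mu$.

The choice of $\eta$ gives $P\equiv e^{-g}\pmod{z^{2N+1}}$. Taking formal logarithms in Eq.(5), we find $\sum_je^{int_j}=s_n$ for $1\le n\le2N$. Eqs.(1) and (12) now yield
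$$S_{2\mu-2}=\sum_{q=-N}^N\big(2\mu-2+(-1)^qq\big)E_q .$$

**Step 5: the later points.** The eigenvalue $2\mu-2+k$ belongs to $q=(-1)^kk$. Each later point therefore adds $\mu$ to the current smallest eigenvalue, and $\lambda[m]=b[m]$ follows by induction. Pairing $k$ with $-k$ gives
$$\rho_m(b)-1=\frac1\mu\sum_{k=-N}^N\frac{k^2}{m^2-k^2},$$
which proves Eq.(6).

It remains to check greedy optimality. Let $\psi$ be the sampling function of any candidate point, let $\lambda$ be the smallest eigenvalue of $S_m$, and put $\tau=\langle S_m^{-1}\psi,\psi\rangle\le\mu/\lambda$. By the Sherman–Morrison formula, adding the point decreases $\operatorname{tr}S_m^{-1}$ by
$$\frac{\|S_m^{-1}\psi\|^2}{1+\tau}\le\frac\tau{\lambda(1+\tau)}\le\frac\mu{\lambda(\lambda+\mu)} .$$
Equality holds when $S_m\psi=\lambda\psi$, as it does for our point. ∎

## C Proof of Theorem 3

Since $\mu$ is prime, only one $N_l$ is nonzero. We may therefore assume that all points have the form $\chi(t_j)$. Suppose that $\rho_m\le\rho_m(b)$ for all $m\ge m_0$. Corollary 1(a) gives $\lambda[m]=b[m]$ for these $m$. Then
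$$2\langle S_m\psi_{m+1},\psi_{m+1}\rangle+\mu^2=\operatorname{tr}S_{m+1}^2-\operatorname{tr}S_m^2=\mu(2m+1).$$
Thus the Rayleigh quotient of $\psi_{m+1}$ is $m-N$, and $\psi_{m+1}$ is an eigenvector for the smallest eigenvalue of $S_m$. All eigenvalues are simple. By induction, $\psi_{m_0+1},\dots,\psi_{m_0+\mu}$ form an orthogonal eigenbasis of $S_{m_0}$.

Two sampling functions are orthogonal only if their parameters differ by a multiple of $2\pi/\mu$. After a common translation, these $\mu$ points are therefore the $\xi_q$. Eq.(1) gives
$$s'_n:=\sum_{j=1}^{m_0}e^{int_j}=\frac1\mu\sum_{q=0}^{\mu-1}\kappa(q)\omega^{qn}\qquad(1\le n<\mu)$$
for some bijection $\kappa$ onto $\{-N,\dots,N\}$.

Let $\nu$ be the valuation of $\mathbf Q(\omega)$ at the unique prime above $\mu$. It is invariant under the Galois group, and in particular under complex conjugation. In the integral basis $\omega,\dots,\omega^{\mu-1}$, the number $\mu s'_1$ has coordinates $\kappa(q)-\kappa(0)$. These are not divisible by $\mu$, so $\nu(s'_1)=-\delta$ for some $\delta>0$. The $s'_n$ are Galois conjugates of $s'_1$ and have the same valuation.

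Write $\prod_{j\le m_0}(1-e^{it_j}z)=\sum_nh'_nz^n$. For $1\le n<\mu$, Newton's identities express $h'_n$ as $(-s'_1)^n/n!$ plus products of fewer than $n$ of the $s'_k$. The rational coefficients of these products have denominators prime to $\mu$. Hence
$$\nu(h'_n)=-n\delta\qquad(0\le n<\mu).$$
All zeros of this polynomial lie on the unit circle, so $|h'_n|^2=|h'_{m_0-n}|^2$. Take $n=\mu-1$. Then $1\le m_0-n<\mu-1$, and the two sides are elements of $\mathbf Q(\omega)$ with different valuations. This is a contradiction. ∎

## D Proof of Theorem 4

We use the following result.

**Proposition 3** *(Kane, 2015; in the form of Gilboa & Peled, 2017, Proposition 2.1) Let $w\ge0$ be an integrable function on the circle with integral $M>0$. Suppose that an integer $m$ satisfies*
$$m>\frac M2\sup_\phi\frac{\int|\phi'|}{\int\phi w},$$
*where $\phi$ ranges over the nonzero nonnegative trigonometric polynomials of degree at most $n$. Then there are $t_1,\dots,t_m$ such that $\int\phi w=\frac Mm\sum_j\phi(t_j)$ for all trigonometric polynomials $\phi$ of degree at most $n$.*

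Place mass $a_{m_0+1+q}/\mu$ at $2\pi q/\mu$ for $0\le q<\mu$. The total mass is $m_0$, and each mass is at least $(m_0-\mu+1)/\mu$. Let $w$ be the convolution of this measure with the normalized Poisson kernel of radius $r<1$.

Let $\phi\ge0$ have degree at most $\mu-1$ and mean $1$. Its Poisson smoothing has the same three properties, so the average of the smoothing over the $\mu$ grid points is $1$. Hence $\int\phi w\ge m_0-\mu+1$. Bernstein's inequality in $L^1$ gives $\int|\phi'|\le2\pi(\mu-1)$. Since $m_0-\mu+1>\pi(\mu-1)$, Proposition 3 applies with $m=M=m_0$ and $n=\mu-1$.

Let $r\to1$ and pass to a convergent subsequence of node tuples. The limiting nodes satisfy Eq.(1) with $w_q=(a_{m_0+1+q}-m_0)/\mu$, so
$$S_{m_0}=\sum_{q=0}^{\mu-1}a_{m_0+1+q}E_q .$$
Continuing cyclically with $\xi_0,\dots,\xi_{\mu-1}$ gives $\lambda[m]=a[m]$ for all $m\ge m_0$.

Eq.(3) shows that $\rho_{m+\mu}(a)\le\rho_m(a)$. The supremum of $\rho_m$ for this sequence is therefore attained in the first window. This proves "$\le$" in Eq.(8), and Theorem 1(a) proves "$\ge$". The minimum over staircases exists by compactness. ∎

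## E Proof of Theorem 5

Throughout, $C$ denotes an absolute constant and $o(\cdot)$ refers to $\mu\to\infty$.

**The sequence.** We start from a regular grid whose points are moved together in pairs, as in the recurrent nonuniform sampling of Yen (1956), but by a slowly varying amount. For $0\le j<\mu$, put
$$\delta_j=\frac1\pi\arcsin\frac{3j}{8\mu}<\frac18,\qquad\tau_j=j+\frac12+(-1)^j\delta_j,\qquad D_j=1-(-1)^j\frac{3j}{8\mu}.$$
First sample at the $\mu$ points $\chi(2\pi\tau_j/\mu)$. Then cycle through the $\xi_q$ in increasing order of $D_q$. Put $T=S_\mu/\mu$ and $D=\sum_{q=0}^{\mu-1}D_qE_q$.

**Step 1: $T\ge I/4$.** We use the perturbation argument of Duffin and Eachus (1942). In the exponential basis, $T=U^*U$, where $U_{jk}=\mu^{-1/2}e^{2\pi ik\tau_j/\mu}$ and $|k|\le N$. Setting all $\delta_j$ to zero gives a unitary matrix $U_0$, and
$$U=\sum_{l\ge0}\frac1{l!}\operatorname{diag}\big((-1)^j\delta_j\big)^l\,U_0\,\operatorname{diag}(2\pi ik/\mu)^l .$$
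Hence $\|U-U_0\|\le e^{\pi/8}-1<1/2$, which proves the claim.

**Step 2: $\|T-D\|_F^2=o(\mu)$ in the Frobenius norm.** In the basis $(e_q)$,
$$T_{qr}=\sum_jk_\mu(\tau_j-q)\,k_\mu(\tau_j-r),\qquad k_\mu(x)=\frac{\sin\pi x}{\mu\sin(\pi x/\mu)}.$$
Write $|\cdot|_\mu$ for the distance to $\mu\mathbf Z$. We have $|k_\mu(\tau_j-q)|\le C/(1+|j-q|_\mu)$, and hence
$$|T_{qr}|\le C\,\frac{\log(2+|q-r|_\mu)}{1+|q-r|_\mu}.\tag{14}$$

Let $q/\mu\to x\in(0,1)$, keeping $r-q$ and the parity of $q$ fixed. Put $\delta=\pi^{-1}\arcsin(3x/8)$ and $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. Separating even and odd $j$ and using dominated convergence, we get
$$T_{qr}\to F(\tfrac12+\delta)+F(-\tfrac12-\delta),\qquad F(y)=\sum_{k\in\mathbf Z}\operatorname{sinc}(y+2k-q)\operatorname{sinc}(y+2k-r).$$
The Fourier transform of a product of two shifted sinc functions is continuous and vanishes at frequencies of modulus at least $1$. By Poisson summation, $F$ is a linear combination of $1$, $\cos\pi y$, and $\sin\pi y$. Consequently,
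$$F(y)+F(-y)=(1+\cos\pi y)F(0)+(1-\cos\pi y)F(1).$$
If $q\ne r$, then $F(0)=F(1)=0$. If $q=r$, then $(F(0),F(1))$ is $(1,0)$ for even $q$ and $(0,1)$ for odd $q$. Since $\cos\pi(\tfrac12+\delta)=-3x/8$, it follows that $(T-D)_{qr}\to0$.

The bound (14) is square summable. The squared norms of the rows of $T-D$ are therefore bounded, and they tend to zero whenever $q/\mu\to x\in(0,1)$. By compactness, the convergence is uniform for $q/\mu\in[\epsilon,1-\epsilon]$, for each $\epsilon>0$. This proves the claim.

**Step 3: the upper bound.** Write $m/\mu=p+\theta$ with an integer $p\ge1$ and $0\le\theta<1$. Then $S_m/\mu=T+G$, where $G$ is diagonal in the basis $(e_q)$. Its entries equal $p$ at the $\theta\mu$ smallest entries of $D$, and $p-1$ elsewhere. We have $T+G\ge pI/4$ and $D+G\ge pI/2$, so
$$\big|\operatorname{tr}(T+G)^{-1}-\operatorname{tr}(D+G)^{-1}\big|\le8p^{-2}\sqrt\mu\,\|T-D\|_F .$$
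The $j$-th smallest entry of $D$ is $5/8+3j/(4\mu)+O(1/\mu)$. Uniformly in $m\ge\mu$, we obtain
$$\rho_m=(p+\theta)\int_0^1\frac{dy}{p-\frac38+\frac34y+\mathbf 1_{y<\theta}}+o(1).\tag{15}$$

The denominator in Eq.(15) has mean $p+\theta$ and variance $3/64+\theta(1-\theta)/4\le7/64$. For $p\ge2$, it is at least $13/8$. The identity underlying Eq.(3) then bounds the main term by $1+7/208<1.04$.

For $p=1$, the main term is $\frac43(1+\theta)B(\theta)$, where
$$B(\theta)=\log\frac{11(13+6\theta)}{13(5+6\theta)}.$$
The derivative of $0.795/(1+\theta)-B(\theta)$ has the sign of $19.38\theta^2+10.14\theta-3.675$. This function is therefore minimized on $[0,1]$ at a point of $(0.246,0.247)$. Since $B$ is decreasing, the minimum is at least
$$0.795/1.247-B(0.246)>0.6375-0.6374>0 .$$
Thus the maximum of the main term is less than $\frac43\cdot0.795=1.06$.

**Step 4: the lower bound.** Let $k=\lfloor2\mu/3\rfloor$. Define a staircase $a'$ by
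$$a'_{\mu+j}=c+0.9\min(j,k)\qquad(1\le j\le\mu),$$
where $c$ is chosen so that these numbers sum to $\mu^2$. Then $c=0.6\mu+O(1)$.

Given any sampling sequence, take $a$ from Theorem 1(a) with $m_0=\mu$, and form $\Delta$ as in Eq.(11). Its increments are nondecreasing on $[\mu+k,2\mu]$, and $\Delta(2\mu)=\Delta(\mu)$. Hence $\Delta$ attains its maximum at some $m\in[\mu,\mu+k]$. As in Appendix A, $\rho_m\ge\rho_m(a')$ at this $m$. With $\theta=m/\mu-1\in[0,2/3]$, Riemann sums give $\rho_m(a')=(1+\theta)I(\theta)+o(1)$ uniformly, where
$$I(\theta)=\int_0^1\frac{dy}{0.6+0.9\min(y,\frac23)+\mathbf 1_{y<\theta}}=\frac{10}9\log\frac{3(16+9\theta)}{4(6+9\theta)}+\frac5{18}.$$

The derivative of $I(\theta)-1.047/(1+\theta)$ has the sign of
$$1.047(16+9\theta)(6+9\theta)-100(1+\theta)^2 .$$
This is a concave quadratic that is positive at $0$. The minimum of $I(\theta)-1.047/(1+\theta)$ on $[0,2/3]$ is therefore at an endpoint. We have $I(0)>1.0479$ and $\frac53I(\frac23)>1.052$, so the minimum is positive. Hence $R(\mu)\ge1.047$ for all large $\mu$. ∎

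# References

Cahill, J., Fickus, M., Mixon, D. G., Poteet, M. J., & Strawn, N. (2013). Constructing finite frames of a given spectrum and set of lengths. *Applied and Computational Harmonic Analysis, 35*, 52–73.

Duffin, R. J., & Eachus, J. J. (1942). Some notes on an expansion theorem of Paley and Wiener. *Bulletin of the American Mathematical Society, 48*, 850–855.

Fedorov, V. V. (1972). *Theory of optimal experiments.* Academic Press.

Fickus, M., Marks, J., & Poteet, M. J. (2016). A generalized Schur–Horn theorem and optimal frame completions. *Applied and Computational Harmonic Analysis, 40*, 505–528.

Gautschi, W. (1976). Advances in Chebyshev quadrature. In *Numerical Analysis*, Lecture Notes in Mathematics 506. Springer.

Gilboa, S., & Peled, R. (2017). Chebyshev-type quadratures for doubling weights. *Constructive Approximation, 45*, 193–216. arXiv:1507.01505.

Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the American Mathematical Society, 367*, 6387–6414.

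Lalín, M. N., & Smyth, C. J. (2013). Unimodularity of zeros of self-inversive polynomials. *Acta Mathematica Hungarica, 138*, 85–101.

Madan, V., Singh, M., Tantipongpipat, U., & Xie, W. (2019). Combinatorial algorithms for optimal design. *Proceedings of the 32nd Conference on Learning Theory.*

Marshall, A. W., Olkin, I., & Arnold, B. C. (2011). *Inequalities: Theory of majorization and its applications* (2nd ed.). Springer.

Massey, P., Ruiz, M., & Stojanoff, D. (2014). Optimal frame completions with prescribed norms for majorization. *Journal of Fourier Analysis and Applications, 20*, 1111–1140.

Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

Nikolov, A., Singh, M., & Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms.*

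Owen, A. B. (2016). A constraint on extensible quadrature rules. *Numerische Mathematik, 132*, 511–518.

Riccomagno, E., Schwabe, R., & Wynn, H. P. (1997). Lattice-based D-optimum design for Fourier regression. *Annals of Statistics, 25(6)*, 2313–2327.

Sugiyama, M., & Ogawa, H. (2000a). Incremental active learning for optimal generalization. *Neural Computation, 12(12)*, 2909–2940.

Sugiyama, M., & Ogawa, H. (2000b). Training data selection for optimal generalization in trigonometric polynomial networks. *Advances in Neural Information Processing Systems 12*, 624–630.

Sugiyama, M., & Ogawa, H. (2001). Active learning for optimal generalization in trigonometric polynomial models. *IEICE Transactions on Fundamentals, E84-A(9)*, 2319–2329.

Yen, J. L. (1956). On nonuniform sampling of bandwidth-limited signals. *IRE Transactions on Circuit Theory, 3*, 251–257.
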